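\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Optimal designs for triangular covariance kernels:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns linear regression on an interval when the errors have a
triangular covariance kernel. Dette, Pepelyshev and Zhigljavsky found the best
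linear unbiased estimator based on the whole trajectory, together with signed
and matrix-weighted designs that attain its precision.

We prove their theorem, for any number of parameters, by describing an
estimator through the tail function of its measure and completing a square.
The proof uses no optimality criterion, integral equation, stochastic calculus
or reduction to Brownian motion, and it shows that the optimal measure is
unique. The same description reduces the weak convergence of the finite optimal
designs to the mean value theorem, for arbitrary grids whose mesh tends to zero.
\end{abstract}

\section{Introduction}\label{sec1}

When the errors in a regression model are correlated, the choice of observation
points is a non-convex problem and can seldom be solved in closed form. Much of
the theory is therefore asymptotic, and measures a design against the best
linear unbiased estimator (BLUE) computed from a whole trajectory [see
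\cite{SY66} and \cite{N85}]. For triangular kernels, \cite{DPZ16} gave explicit
formulas for this estimator and its covariance matrix. They also showed that a
least squares estimator is equally precise if the design may carry signs, as in
\cite{BN82}, or matrix weights. We refer to their paper as DPZ and use the
numbering of its arXiv version. Its main result is Theorem~2.3 for one
parameter and Theorem~3.1 for several.

Several routes to this result are known. DPZ check an integral equation for
Brownian motion, apply an optimality criterion of \cite{DPZ13}, and then
transport models and designs to other kernels by an extension of the
representation of \cite{Doob49}. The multi-parameter proof is omitted there as
being similar. \cite{DKZ17} obtain the estimator as a stochastic integral by
maximum likelihood and quote DPZ for its optimality, while \cite{SD21} deduce
optimality from the information bound. Both papers pass through Brownian motion
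and the likelihood ratio of Gaussian measures. The most direct route we know
rests on the characterization of the BLUE by an equation of Wiener--Hopf type
[see \cite{Gre50}, Theorem~2.3 in \cite{N85}, and Propositions~2.1 and~2.2 in
the arXiv version of \cite{DPZ19}]. Written out in full, it has four steps. One
proves the characterization, verifies the equation for a measure known in
advance by splitting the integral and integrating by parts, integrates by parts
again to evaluate the normalizing matrix, and shows that this matrix is
invertible.

The present note solves the minimization problem directly. To fix notation, let
\begin{equation}\label{model}
 y(t)=\theta^Tf(t)+\varepsilon(t),\qquad t\in[a,b],
\end{equation}
where $\theta\in\mathbb{R}^m$ is unknown, $f=(f_1,\dots,f_m)^T$ has linearly
independent components, and $\varepsilon$ is a centered process, not
necessarily Gaussian. Its covariance kernel is \emph{triangular}:
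$K(s,t)=u(s)v(t)$ for $s\le t$, or equivalently
\begin{equation}\label{kernel}
 K(s,t)=v(s)\,v(t)\,q(\min\{s,t\}),\qquad q=u/v .
\end{equation}
Throughout, $u$, $v$ and $f$ are twice continuously differentiable and $u$, $v$
and $q'$ are positive on $[a,b]$. These assumptions are made in DPZ, where
$q'>0$ is implicit because the formulas divide by $q'$ (see
Remark~\ref{rem:q}). Integrals without limits extend over $[a,b]$.

A linear estimator has the form $\hat\theta_\mu=\int y(t)\mu(dt)$, where $\mu$
is a column of $m$ finite signed Borel measures and the integral is taken in
mean square. Discrete measures $\mu$ give the estimators based on finitely many
observations. We have
\[
 \Var(\hat\theta_\mu)=\iint K(s,t)\,\mu(ds)\mu^T(dt),
\]
and $\hat\theta_\mu$ is unbiased exactly when
$\int\mu(dt)f^T(t)=\mathbf{I}_m$. The BLUE has the smallest covariance matrix,
in the Loewner order, among the unbiased linear estimators. With $h=f/v$, the
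solution of DPZ is expressed through the vector measure
\begin{equation}\label{zeta}
 \zeta(dt)=z_a\delta_a(dt)+z_b\delta_b(dt)+z(t)\,dt,
\end{equation}
where
\[
 z_a=\frac{1}{v^2(a)q'(a)}\Big[\frac{f(a)u'(a)}{u(a)}-f'(a)\Big],\quad
 z_b=\frac{h'(b)}{v(b)q'(b)},\quad
 z=-\frac1v\Big[\frac{h'}{q'}\Big]',
\]
and through the matrix
\begin{equation}\label{C}
\begin{split}
 \bC&=\frac{h(a)h^T(a)}{q(a)}+\int_a^b\frac{h'(t)h'^T(t)}{q'(t)}\,dt\\
 &=\frac{\tilde f(q(a))\tilde f^T(q(a))}{q(a)}
   +\int_{q(a)}^{q(b)}\tilde f'(s)\tilde f'^T(s)\,ds .
\end{split}
\end{equation}
Here $\tilde f=h\circ q^{-1}$, and the two lines agree by the substitution
$s=q(t)$.

Our proof takes as its unknown the \emph{tail function}
$G_\mu(x)=\int_{[x,b]}v\,d\mu$ instead of $\mu$. For $m=1$, Fubini's theorem
turns the problem into
\[
 \text{minimize}\quad\int G_\mu^2\,d\rho
 \qquad\text{subject to}\qquad\int G_\mu\,g\,d\rho=1,
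\]
with an explicit positive measure $\rho$ and an explicit function $g$. The
solution is a multiple of $g$, and the case $m>1$ is no harder. The measure
\eqref{zeta} is simply the one whose tail function is $g$, and \eqref{C} is the
Gram matrix of $g$. Thus no criterion has to be established, no candidate has
to be guessed and tested against the kernel, and the minimal variance needs no
separate calculation.

The ingredients are classical. The Hilbert space view of linear estimation is
due to \cite{Par61} and \cite{Haj62}. The representation of a triangular kernel
by indicator functions underlies Doob's transformation, and it appears, with
the matching representation of $f$, in Section~2.2 of \cite{DK21}. Writing the
quadratic form of the kernel $\min\{s,t\}$ as the integral of a squared tail is
also a standard device; for a related minimization over probability measures
see \cite{WCS19}. \cite{SY66} treat finite designs by orthogonal projection.
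For Brownian errors, Section~3 of \cite{DKZ17} contains divided-difference
weights and a counterpart of our identity \eqref{square}, both derived after
the BLUE has been identified. What we add is the observation that the tail
function alone proves the whole theorem, and the formula \eqref{cell}, which
replaces the asymptotic expansions in the convergence proof of DPZ.

Section~\ref{sec2} states the results for one parameter and Section~\ref{sec3}
states them in general. Both cases are proved together in Appendix~\ref{app}.
The main theorem is proved in Sections~\ref{app1} and~\ref{app2}, and the
convergence results, on which it does not depend, in Section~\ref{app3}.

\section{Optimal designs for one-parameter models}\label{sec2}

Let $m=1$ and suppose that $f$ has no zeros. A \emph{signed design} is a finite
signed measure $\xi$ with $\int f^2d\xi\ne0$. Its signed least squares
estimator $\int yf\,d\xi\big/\int f^2d\xi$ is unbiased and has variance
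\[
 D(\xi)=\iint K(s,t)f(s)f(t)\,\xi(ds)\xi(dt)\Big/\Big(\int f^2d\xi\Big)^2 .
\]
For $c\ne0$ consider the measure
\begin{equation}\label{xi1}
 \xi_c^*(dt)=c\,\frac{\zeta(dt)}{f(t)}
 =\frac{c\,z_a}{f(a)}\delta_a(dt)+\frac{c\,z_b}{f(b)}\delta_b(dt)
 +\frac{c\,z(t)}{f(t)}\,dt .
\end{equation}
It arises as a limit of finite designs in Section~\ref{sec21}, and its
optimality is the subject of Section~\ref{sec22}.

\subsection{Weak convergence of finite designs}\label{sec21}

For each $N\ge2$ take a grid $a\le t_1<\dots<t_N\le b$, whose dependence on $N$
we suppress. Its \emph{mesh} is the largest gap between consecutive points of
$a,t_1,\dots,t_N,b$. The matrix $\bSig=(K(t_i,t_j))_{i,j=1}^N$ is positive
definite (see Section~\ref{app3}). With $\mathbf{f}=(f(t_1),\dots,f(t_N))^T$
put
\begin{equation}\label{xiN}
 \xi_N=\sum_{j=1}^Nw_j\delta_{t_j},\qquad
 w_j=c_N\frac{(\bSig^{-1}\mathbf{f})_j}{f(t_j)},
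\end{equation}
where $c_N>0$ is determined by $\sum_j|w_j|=1$. The signed least squares
estimator of $\xi_N$ is the usual BLUE based on $y(t_1),\dots,y(t_N)$. Weak
convergence means convergence of the integrals of all continuous functions.

\begin{theorem}\label{th:conv1}
If the mesh tends to zero, then $c_N\to c=\big(\int|f|^{-1}d|\zeta|\big)^{-1}$
and $\xi_N$ converges weakly to $\xi_c^*$.
\end{theorem}

Theorem~2.1 of DPZ is the case $t_j=Q^{-1}((j-\frac12)/N)$, where
$Q=(q-q(a))/(q(b)-q(a))$. The mesh of these grids tends to zero because
$Q^{-1}$ is uniformly continuous.

\subsection{Optimal signed designs and the BLUE}\label{sec22}

The next statement contains Theorems~2.2 and~2.3 of DPZ. We write $C$ for the
number \eqref{C}.

\begin{theorem}\label{th:one}
The minimum of $D(\xi)$ over all signed designs is $D^*=1/C$, and it is
attained exactly at the designs $\xi^*_c$, $c\neq0$. The measure
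$\mu^*(dt)=f(t)\xi^*_{c}(dt)$ with $c=D^*$ defines the BLUE in model
\eqref{model}, and $\Var(\hat\theta_{\mu^*})=D^*$.
\end{theorem}

\begin{example}
For $K(s,t)=e^{-\lambda|s-t|}$ with $\lambda>0$, take $u(t)=e^{\lambda t}$ and
$v(t)=e^{-\lambda t}$. Then $h'/q'=v\,(f'+\lambda f)/(2\lambda)$, so that
\[
 z_a=\frac{\lambda f(a)-f'(a)}{2\lambda},\qquad
 z_b=\frac{\lambda f(b)+f'(b)}{2\lambda},\qquad
 z=\frac{\lambda^2f-f''}{2\lambda},
\]
and $1/D^*=f^2(a)+(2\lambda)^{-1}\int_a^b(f'+\lambda f)^2dt$.
\end{example}

\section{Multi-parameter models}\label{sec3}

Now let $m\ge1$ be arbitrary. We introduce the designs and their finite
counterparts first, and then state the main theorem.

\subsection{Matrix-weighted designs and their convergence}\label{sec31}

A \emph{matrix-weighted design} is an $m\times m$ matrix $\xi$ of finite signed
measures for which $\bM(\xi)=\int\xi(dt)f(t)f^T(t)$ is non-singular. Its
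matrix-weighted estimator is $\hat\theta_{\mu_\xi}$, where
\begin{equation}\label{muxi}
 \mu_\xi(dt)=\bM^{-1}(\xi)\,\xi(dt)f(t).
\end{equation}
This estimator is unbiased by the definition of $\bM(\xi)$, and we denote its
covariance matrix by $\bD(\xi)$. For $m=1$ these are the notions of
Section~\ref{sec2}.

With $e_1=(1,0,\dots,0)^T$, the one-column and the diagonal design of DPZ are
\begin{equation}\label{xim}
 \xi^*(dt)=\frac{\zeta(dt)}{f_1(t)}\,e_1^T
 \qquad\text{and}\qquad
 \xi^*(dt)=\operatorname{diag}\Big(\frac{\zeta_1(dt)}{f_1(t)},\dots,
 \frac{\zeta_m(dt)}{f_m(t)}\Big).
\end{equation}
Whenever one of these forms is used, the functions in its denominators are
assumed to have no zeros. Both forms satisfy $\xi^*(dt)f(t)=\zeta(dt)$.

For a grid as in Section~\ref{sec21}, let $\bX$ be the $N\times m$ matrix with
rows $f^T(t_j)$. Let $\zeta^{(N)}$ be the vector measure on the grid whose mass
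at $t_j$ is the $j$-th column of $\bX^T\bSig^{-1}$, and let $\xi^{(N)}$ be
given by \eqref{xim} with $\zeta^{(N)}$ in place of $\zeta$. Then
$\bM(\xi^{(N)})=\bX^T\bSig^{-1}\bX$. If this matrix is invertible, the
estimator of $\xi^{(N)}$ is the usual BLUE on the grid, with covariance matrix
$(\bX^T\bSig^{-1}\bX)^{-1}$. The following result gives the limits in
Corollaries~3.1 and~3.2 of DPZ, where the designs carry scalar factors that do
not affect the estimators.

\begin{proposition}\label{pr:conv}
If the mesh tends to zero, then $\zeta^{(N)}\to\zeta$ and $\xi^{(N)}\to\xi^*$
weakly, entry by entry, and $\bD(\xi^{(N)})\to\bC^{-1}$.
\end{proposition}

\subsection{Optimal matrix-weighted designs and the BLUE}\label{sec32}

A design is called \emph{optimal} if $\bD(\xi)$ equals the covariance matrix of
the BLUE in model \eqref{model}. The main theorem contains Theorem~3.1 of DPZ
and its analogue for diagonal weights.

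\begin{theorem}\label{th:main}
{\rm(a)} The matrix $\bC$ is positive definite. The measure
$\mu^*=\bC^{-1}\zeta$ defines an unbiased estimator, and every unbiased linear
estimator satisfies
\[
 \Var(\hat\theta_\mu)\ \ge\ \Var(\hat\theta_{\mu^*})=\bC^{-1},
\]
with equality only for $\mu=\mu^*$. Thus $\hat\theta_{\mu^*}$ is the BLUE.

{\rm(b)} Every matrix-weighted design satisfies $\bD(\xi)\ge\bC^{-1}$. It is
optimal if and only if $\xi(dt)f(t)=\Lambda\zeta(dt)$ for a non-singular matrix
$\Lambda$. In particular, the designs \eqref{xim} and their non-zero multiples
are optimal, and
\[
 \bM(\xi^*)=\bC,\qquad \bD(\xi^*)=\bC^{-1},\qquad \mu_{\xi^*}=\mu^* .
\]
\end{theorem}

\begin{remark}\label{rem:q}
Zeros of $q'$ do no harm if $q$ is strictly increasing and $h'/q'$ extends to a
continuously differentiable function on $[a,b]$. The proofs below then apply to
this extension, with $z_a$ read as the value of $(h/q-h'/q')/v$ at $a$. Strict
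monotonicity alone is not enough. For $v=1$, $u(t)=2+t^3$ and $f(t)=2+t$ on
$[-1,1]$, the unbiased estimator $(y(t)-y(0))/t$ has variance $t$ for
$0<t\le1$. The infimum of the variances is then zero, and by the variance
formula and part (c) of Lemma~\ref{lem} it is not attained.
\end{remark}

\appendix

\section{Proof of the results}\label{app}

\subsection{Tail functions}\label{app1}

Define a positive measure $\rho$ and a bounded function $g$ on $[a,b]$ by
\[
 \rho(dx)=q(a)\delta_a(dx)+q'(x)\,dx,\qquad
 g(x)=\begin{cases}h(a)/q(a),&x=a,\\ h'(x)/q'(x),&a<x\le b.\end{cases}
\]
Then $\rho([a,t])=q(t)$ and $\int_{[a,t]}g\,d\rho=h(t)$. In view of $f=vh$ and
\eqref{kernel}, this means that
\begin{equation}\label{rep}
\begin{split}
 f(t)&=\int\ind{x\le t}v(t)\,g(x)\,\rho(dx),\\
 K(s,t)&=\int\ind{x\le s}v(s)\,\ind{x\le t}v(t)\,\rho(dx).
\end{split}
\end{equation}
Moreover, the definition \eqref{C} reads $\bC=\int gg^Td\rho$.

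\begin{lemma}\label{lem}
For a vector $\mu$ of finite signed measures let
$G_\mu(x)=\int\ind{x\le t}v(t)\mu(dt)$.
\begin{itemize}
\item[\rm(a)] $\int\mu(dt)f^T(t)=\int G_\mu g^Td\rho$ \ and \
 $\Var(\hat\theta_\mu)=\int G_\mu G_\mu^Td\rho$.
\item[\rm(b)] $G_\zeta=g$.
\item[\rm(c)] If $G_\mu=0$ holds $\rho$-almost everywhere, then $\mu=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Insert \eqref{rep} and apply Fubini's theorem. The integrands are bounded
and the measures are finite.

(b) By the fundamental theorem of calculus, the measure
\[
 \big(g(a)-g(a+)\big)\delta_a(dt)+g(b)\delta_b(dt)-g'(t)\,dt
\]
gives mass $g(x)$ to $[x,b]$ for every $x\in[a,b]$. This measure is
$v(t)\zeta(dt)$. For the density and the mass at $b$, this is the definition of
$z$ and $z_b$. For the mass at $a$, differentiate $h=q\cdot(f/u)$ to get
\[
 \frac hq-\frac{h'}{q'}=-\frac q{q'}\Big(\frac fu\Big)'
 =\frac1{vq'}\Big[\frac{fu'}u-f'\Big],
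\]
which at the point $a$ says that $g(a)-g(a+)=v(a)z_a$.

(c) The measure $\rho$ charges the point $a$ and every open subinterval, so
$G_\mu$ vanishes at $a$ and on a dense set. Being left-continuous, it vanishes
everywhere. Hence $v(t)\mu(dt)$ gives mass zero to all intervals $[x,b]$ and is
the zero measure.
\end{proof}

\subsection{Proof of Theorems \ref{th:one} and \ref{th:main}}\label{app2}

We begin with part (a) of Theorem~\ref{th:main}. If
$\alpha^T\bC\alpha=\int(\alpha^Tg)^2d\rho=0$, then $\alpha^Tf\equiv0$ by
\eqref{rep}, and so $\alpha=0$. Thus $\bC$ is positive definite. By
Lemma~\ref{lem}(a) and (b),
\begin{equation}\label{zf}
 \int\zeta(dt)f^T(t)=\int gg^Td\rho=\bC ,
\end{equation}
so $\hat\theta_{\mu^*}$ is unbiased. Any unbiased $\hat\theta_\mu$ has
$\int G_\mu g^Td\rho=\mathbf{I}_m$ by Lemma~\ref{lem}(a). Multiplying out, we
obtain
\begin{equation}\label{square}
\begin{split}
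 \int(G_\mu-\bC^{-1}g)(G_\mu-\bC^{-1}g)^Td\rho
 &=\Var(\hat\theta_\mu)-2\bC^{-1}+\bC^{-1}\bC\bC^{-1}\\
 &=\Var(\hat\theta_\mu)-\bC^{-1}.
\end{split}
\end{equation}
The left-hand side is non-negative definite. Since
$G_\mu-\bC^{-1}g=G_{\mu-\mu^*}$, it is zero for $\mu=\mu^*$ and, by
Lemma~\ref{lem}(c), for no other $\mu$. This proves (a).

For (b), apply (a) to the measure \eqref{muxi}. We get $\bD(\xi)\ge\bC^{-1}$,
with equality if and only if $\mu_\xi=\mu^*$. In that case
$\xi(dt)f(t)=\Lambda\zeta(dt)$ with $\Lambda=\bM(\xi)\bC^{-1}$. Conversely, if
$\xi(dt)f(t)=\Lambda\zeta(dt)$ with $\Lambda$ non-singular, then
$\bM(\xi)=\Lambda\bC$ by \eqref{zf}. This matrix is non-singular, and
$\mu_\xi=\bC^{-1}\zeta=\mu^*$. The designs \eqref{xim} correspond to
$\Lambda=\mathbf{I}_m$.

Theorem~\ref{th:one} is the case $m=1$, with $\Lambda=c$. \qed

\subsection{Proof of Theorem \ref{th:conv1} and
Proposition \ref{pr:conv}}\label{app3}

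Parts (a) and (c) of Lemma~\ref{lem}, applied to measures on the grid, show
that $\bSig$ is positive definite. The $k$-th components of $\zeta^{(N)}$ and
$\zeta$ depend on $f$ only through $f_k$. In proving $\zeta^{(N)}\to\zeta$ we
may therefore take $f$ to be scalar, with zeros allowed.

\smallskip\noindent\emph{The weights.}
The function $G_{\zeta^{(N)}}$ has a constant value $\gamma_j$ on each of the
cells $I_1=[a,t_1]$ and $I_j=(t_{j-1},t_j]$, $2\le j\le N$. With
$\gamma_{N+1}=0$ we have $v(t_j)\zeta^{(N)}(\{t_j\})=\gamma_j-\gamma_{j+1}$.
The vector of masses of $\zeta^{(N)}$ is $\bSig^{-1}\mathbf{f}$, so
$\int K(t_j,t)\zeta^{(N)}(dt)=f(t_j)$ for all $j$. By \eqref{rep}, this says
that $G_{\zeta^{(N)}}$ and $g$ have the same $\rho$-integral over every
interval $[a,t_j]$. Hence $\gamma_j$ is the $\rho$-average of $g$ over $I_j$.
For $j=1$ this gives
\[
 \gamma_1=h(t_1)/q(t_1)=g(a)+r_N,\qquad r_N\to0 .
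\]
For $j\ge2$ the mean value theorem gives $\gamma_j=g(\tau_j)$ with
$\tau_j\in(t_{j-1},t_j)$. Put $\tau_1=a$ and partition $[a,b]$ into the
intervals $J_j=[\tau_j,\tau_{j+1})$, $j<N$, and $J_N=[\tau_N,b]$. Since
$g=G_\zeta$, we obtain the exact formula
\begin{equation}\label{cell}
 v(t_j)\,\zeta^{(N)}(\{t_j\})=\int_{J_j}v\,d\zeta+r_N\ind{j=1},
 \qquad j=1,\dots,N.
\end{equation}

\smallskip\noindent\emph{The limit.}
For a continuous function $\varphi$ let $\varphi_N(t)=\varphi(t_j)v(t)/v(t_j)$
on $J_j$. The interval $J_j$ contains $t_j$ and its length is at most twice the
mesh, so $\varphi_N\to\varphi$ uniformly. By \eqref{cell},
\[
 \int\varphi\,d\zeta^{(N)}=\int\varphi_N\,d\zeta+O(|r_N|)
 \longrightarrow\int\varphi\,d\zeta .
\]
Thus $\zeta^{(N)}\to\zeta$ weakly, for any $m$. Dividing by the continuous
denominators in \eqref{xim} gives $\xi^{(N)}\to\xi^*$. By \eqref{zf} we also
have $\bX^T\bSig^{-1}\bX=\int\zeta^{(N)}(dt)f^T(t)\to\bC$. This matrix is
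therefore invertible for large $N$, and $\bD(\xi^{(N)})\to\bC^{-1}$.
Proposition~\ref{pr:conv} is proved.

\smallskip\noindent\emph{The normalization.}
Let $m=1$, let $f$ have no zeros, and write $\|\cdot\|$ for the total variation
norm. Then \eqref{xiN} reads $\xi_N=c_N\zeta^{(N)}/f$ with
$1/c_N=\|\zeta^{(N)}/f\|$. Taking absolute values in \eqref{cell} and using
$\varphi=1/|f|$, we get
\[
 \|\zeta^{(N)}/f\|\le\int\varphi_N\,d|\zeta|+O(|r_N|)
 \longrightarrow\|\zeta/f\| .
\]
On the other hand, $\|\nu\|$ is the supremum of $\int\psi\,d\nu$ over
continuous $\psi$ with $|\psi|\le1$, so weak convergence implies
$\liminf\|\zeta^{(N)}/f\|\ge\|\zeta/f\|$. Finally, $\zeta\ne0$ by \eqref{zf}.
Hence $c_N\to c=1/\|\zeta/f\|$ and $\xi_N\to c\,\zeta/f=\xi_c^*$ weakly, which
is Theorem~\ref{th:conv1}. \qed

\end{document}
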